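\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\En}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Berry--Esseen and local limit properties of non-stationary copula-based Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the Markov processes with continuous margins, stationary or not, whose additive functionals satisfy the Berry--Esseen inequality in Lyapunov form. They are exactly the $\rho$-mixing ones. Up to absolute factors, the best constant is the square of the first lag at which all maximal correlations are at most $1/2$. For $\rho$-mixing Markov processes we also prove a local limit theorem in $\R^d$, with no arithmetic restriction, and a necessary and sufficient condition for the first order Edgeworth expansion on the line. These two results assume diverging variances and averaged uniform integrability of second and third powers, respectively. No density, symmetry or ellipticity is required. We apply the results to the gaussian convolution-based process with negative correlation.
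\end{abstract}

\section{Introduction}
In this paper we study how closely sums of functions of a non-stationary Markov process follow the gaussian law, both globally and on bounded windows. Estimates of this kind make a mixing property usable in inference. They give the error of a normal approximation, its correction for skewness, and the point probabilities of counting statistics.

Since Darsow et al. (1992), a Markov process can be specified by its margins and by the copulas of adjacent observations. Chen and Fan (2006) and Beare (2010) derive mixing properties of stationary models from the copula. Gobbi and Mulinacci (2017) let the copula vary with time. Their central hypothesis is that the maximal correlations $\eta_t$ of the pairs $(Y_t,Y_{t+1})$ satisfy
\begin{equation}\label{gm}\hat\eta=\sup_t\eta_t<1 .\end{equation}
They combine it with symmetry and uniform square integrability of the copula densities to obtain $\beta$-mixing, with large sample theory as one of their motives. Their example is a gaussian random walk whose increments are negatively correlated with its level.

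The central limit theorem for non-stationary chains is due to Dobrushin (1956), under a contraction condition in total variation. Peligrad (2012) proves it under conditions on maximal correlations. Its refinements have required more. Statulevi\v cius (1969--70) obtains rates under Dobrushin's condition. Dolgopyat and Sarig (2023) develop a complete local limit theory for bounded real summands and uniformly elliptic chains, that is, chains with transition densities bounded above and two-step densities bounded below. Dolgopyat and Hafouta (2023) prove Berry--Esseen and Edgeworth theorems in the same setting. Merlev\`ede et al. (2021, 2022) prove local theorems when the transition kernels dominate a fixed multiple of the margins, and Hafouta and Williams (2026) treat locally stationary chains. A gaussian copula with non-zero parameter satisfies none of these contraction, ellipticity or domination conditions. Under a condition on maximal correlations alone, the refinements known to us concern time-homogeneous chains and use spectral perturbation theory (Lezaud, 2001; Herv\'e and P\`ene, 2010; Ferr\'e et al., 2012).

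We show that maximal correlations suffice in the non-stationary case as well. Let $\tau$ be the first lag $k$ at which all pairs $(Y_t,Y_{t+k})$ have maximal correlation at most $1/2$. For centred summands $X_t=f_t(Y_{t-1},Y_t)$ whose sum $S$ has variance $\sigma^2>0$, Theorem \ref{BE} gives
$$\sup_x|\PP(S\le\sigma x)-\Phi(x)|\le C\,\tau^2\,\frac{\sum_t\E|X_t|^3}{\sigma^3}$$
with an absolute constant $C$. This has the form of the bound of Shergin (1979) for $m$-dependent variables. The factor $\tau^2$ is of the right order for \emph{every} process with continuous margins. Such a process therefore satisfies an inequality of this form if and only if it is $\rho$-mixing.

Theorem \ref{LLT} is a local limit theorem in $\R^d$ which covers the lattice, non-lattice and intermediate cases in one formula. It assumes $\tau<\infty$, diverging variance in every direction, and an averaged uniform integrability condition. The last condition is automatic for bounded summands under Dobrushin's condition. Thus the theorem extends the local theorem of Dolgopyat and Sarig, in the gaussian range, to non-elliptic chains, to unbounded summands and to several dimensions; for independent vectors see Dolgopyat (2016). Under the corresponding condition on third powers, Theorem \ref{EDG} characterizes the real sums which admit the first order Edgeworth expansion.

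All the upper bounds come from one inequality, Proposition \ref{energy}. It bounds the characteristic function by means of the distance from the summands to a telescoping sequence modulo $2\pi$. This distance replaces the structure constants of Dolgopyat and Sarig, whose definition uses ellipticity. We take from them the idea that such sequences are the only obstruction to a local theorem. We also use the martingale decomposition of Gordin (1969), subadditivity in the frequency in the spirit of Hal\'asz (1977), and a rounding to unit modulus similar to that of Bandeira et al. (2013).
\bigskip

Section \ref{sBE} contains the basic inequality and the Berry--Esseen theorem. Section \ref{sLLT} deals with local limits and the Edgeworth expansion, and Section \ref{sG} with the gaussian convolution-based process. Final comments are in Section \ref{sC}.

\section{Copula-based Markov processes and Berry--Esseen properties}\label{sBE}
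Let ${\bf Y}=(Y_t)_{t\ge0}$ be a Markov process. If it is real valued with continuous margins, the coefficients below depend only on its copulas, but we allow arbitrary state spaces. The letters $c,C$ denote positive constants which may change from line to line. In this section they are absolute.

The maximal correlation $\rho(Y,Y')$ is the $L^2$ norm of the operator $h\mapsto\E[h(Y)|Y']-\E h(Y)$. It is the same for real and complex $h$. Put $\rho_0=1$ and
$$\rho_k=\sup_t\rho(Y_t,Y_{t+k}),\qquad \tau=\inf\{k\ge1:\rho_k\le1/2\}.$$
By the Markov property, $\rho_{k+l}\le\rho_k\rho_l$, and $\rho_k$ bounds the correlation between any function of $(Y_s)_{s\le t}$ and any function of $(Y_s)_{s\ge t+k}$. Hence ${\bf Y}$ is $\rho$-mixing if and only if $\tau<\infty$. Condition (\ref{gm}) gives $\tau\le2/(1-\hat\eta)$.

We shall often use two elementary bounds, valid for complex variables. For $a=a(Y)$ and $b=b(Y')$,
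\begin{equation}\label{poinc}(1-\rho(Y,Y'))(\Var a+\Var b)\le\|a-b\|_2^2 .\end{equation}
For $G_t=G_t(Y_{t-1},Y_t)$, since $\sum_{k\ge0}\rho_k\le2\tau$,
\begin{equation}\label{var}\Var\sum_tG_t\le5\tau\sum_t\Var G_t .\end{equation}

\subsection{An inequality for characteristic functions}
Let $0=t_0<t_1<\cdots$ be a finite or infinite sequence of times. Put $W_j=(Y_{t_{j-1}},\dots,Y_{t_j})$ and $Z_j=Y_{t_j}$, except that $Z_0$, and the last $Z_j$ if there is one, are replaced by constants. We call a complex random variable of modulus one a \emph{phase}.

\begin{lemma}\label{phase}
Let $\ell\ge1$ and suppose that $\rho(Z_{j-\ell},Z_j)\le1/2$ for all $j\ge\ell$. Let $\chi_j=\chi_j(W_j)$ be phases. Put $k_0=1$, $k_j=\E[\chi_1\cdots\chi_j|Z_j]$ and $a_j=k_j/|k_j|$, with $a_j=1$ where $k_j=0$. Then $\|k_j\|_2$ is non-increasing, and whenever $\|k_J\|_2>0$,
$$\sum_{j=1}^J\|a_j-\chi_ja_{j-1}\|_2^2\le50\,\ell^2\log\frac1{\|k_J\|_2}.$$
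\end{lemma}
\begin{proof}
The Markov property gives
\begin{equation}\label{rec}k_j=\E[\chi_jk_{j-1}|Z_j],\end{equation}
so $\nu_j=\|k_j\|_2$ is non-increasing. Let $b_j=k_j/\nu_j$. By (\ref{rec}), $\E[\bar b_j\chi_jb_{j-1}]=\nu_j/\nu_{j-1}$. Therefore
$$\delta_j^2:=\|b_j-\chi_jb_{j-1}\|_2^2=2\Big(1-\frac{\nu_j}{\nu_{j-1}}\Big),\qquad\sum_{j\le J}\delta_j^2\le2\log\frac1{\nu_J}.$$
With $i=\max(j-\ell,0)$ we have $\||b_j|-|b_i|\|_2\le\delta_{i+1}+\dots+\delta_j$ and $\rho(Z_i,Z_j)\le1/2$. Since $\E|b_j|^2=1$, inequality (\ref{poinc}) yields
$$\|a_j-b_j\|_2^2=2(1-\E|b_j|)\le2\Var|b_j|\le4(\delta_{i+1}+\dots+\delta_j)^2 .$$
By Minkowski's inequality the sum in the statement is at most $(1+4\ell)^2\sum_{j\le J}\delta_j^2$.
\end{proof}

Assume now that $\tau<\infty$ and fix a horizon $n$. Unless otherwise stated we use the blocks given by
$$m=2\tau,\qquad N=\lceil n/m\rceil,\qquad t_j=jm\ \ (j<N),\qquad t_N=n .$$
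Then $(Z_j)$ is a Markov chain with $\rho(Z_{j-1},Z_j)\le1/4$. Let $S=\sum_{j=1}^NF_j$, where $F_j=F_j(W_j)$ is real and integrable. The martingale differences of $S$ are
\begin{equation}\label{mart}
D_j=\E[S|W_1,\dots,W_j]-\E[S|W_1,\dots,W_{j-1}]=F_j+g_j-g_{j-1},\qquad g_j=\sum_{l>j}\E[F_l|Z_j].
\end{equation}
In particular $D_j$ is a function of $W_j$. We define the \emph{energy} of $S$ by
$$\En(S)=\inf\sum_{j=1}^N\|a_j-e^{iF_j}a_{j-1}\|_2^2,$$
where the infimum is over all phases $a_j=a_j(Z_j)$, $0\le j\le N$. The substitution $a_j\mapsto a_je^{ig_j}$ replaces $F_j$ by $D_j$. Hence the energy depends only on $S-\E S$, and not on the way it is written as a sum.

\begin{proposition}\label{energy}
For sums $S,S'$ of the above form:
\begin{enumerate}
\item[(i)] $\En(S\pm S')^{1/2}\le\En(S)^{1/2}+\En(S')^{1/2}$;
\item[(ii)] $|\E e^{iS}|\le\exp(-\En(S)/50)$;
\item[(iii)] there is an absolute constant $C_0\ge1$ such that, for square integrable $F_j$ and $0<\eps\le1$,
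$$\Var S\le C_0\Big(\En(S)+\sum_j\E[F_j^2;|F_j|>\eps]+\eps^2\sum_j\E F_j^2\Big).$$
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), multiply the phases used for $S$ by those used for $S'$, or by their conjugates. Part (ii) is Lemma \ref{phase} with $\ell=1$ and $J=N$, because $k_N=\E e^{iS}$.

For (iii), take any admissible phases $a_j$ and put
$$\chi_j=e^{iF_j},\quad e_j=\|a_j-\chi_ja_{j-1}\|_2,\quad\lambda_j=\|F_j1_{|F_j|>\eps}\|_2,\quad p_j=\|a_j-a_{j-1}\|_2 .$$
Then $p_j\le e_j+\|F_j\|_2\le e_j+\lambda_j+\eps$. Let $c_j$ be a constant phase closest to $a_j$ in $L^2$, and set $\alpha_j=a_j/c_j-1$ and $\omega_j=c_j/c_{j-1}$. We have $|\alpha_j|\le2$ and $\|\alpha_j\|_2^2=2(1-|\E a_j|)\le2\Var a_j$. By (\ref{poinc}), both $\|\alpha_{j-1}\|_2$ and $\|\alpha_j\|_2$ are at most $2p_j$, and so $|\omega_j-1|\le5p_j$. Expanding $\bar c_{j-1}(a_j-\chi_ja_{j-1})=\omega_j(1+\alpha_j)-\chi_j(1+\alpha_{j-1})$ gives
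$$iF_j=(\omega_j-1)+\alpha_j-\alpha_{j-1}+R_j,$$
where
$$R_j=(\omega_j-1)\alpha_j-(\chi_j-1)\alpha_{j-1}-(\chi_j-1-iF_j)-\bar c_{j-1}(a_j-\chi_ja_{j-1}).$$
The $L^2$ norms of these four terms are at most $10(e_j+\lambda_j+\eps p_j)$, $2\lambda_j+2\eps p_j$, $2\lambda_j+\eps\|F_j\|_2$ and $e_j$. Hence $\|R_j\|_2\le23(e_j+\lambda_j+\eps\|F_j\|_2)$.

Since $\alpha_0=\alpha_N=0$, we have $\Var S=\Var\sum_jR_j$. Functions of $W_j$ and $W_l$, $j<l$, have correlation at most $4^{-(l-j-1)}$, so this variance is at most $4\sum_j\|R_j\|_2^2$. It remains to take the infimum over the phases.
\end{proof}

\subsection{The Berry--Esseen constant}
\begin{proposition}\label{cf}
Let $\tau<\infty$, let $X_t=f_t(Y_{t-1},Y_t)$ be real and centred, and suppose that $S=\sum_{t=1}^nX_t$ has variance one. If $500\,\tau^2\sum_t\E|X_t|^3\le\Lambda<\infty$, then
$$|\E e^{iuS}-e^{-u^2/2}|\le C\Lambda|u|^3e^{-cu^2}\qquad\text{for }|u|\le c/\Lambda .$$
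\end{proposition}
\begin{proof}
\emph{Step 1: third moments.} Between adjacent $Z$'s, the centred conditional expectation has norm at most $1/4$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz--Thorin theorem its norm in $L^3$ is at most $1/2$. Thus, for $h=h(Z_l)$, $l\ne j$, and any constant $b$,
\begin{equation}\label{L3}\|\E[h|Z_j]-\E h\|_3\le2^{-|j-l|}\|h-b\|_3 .\end{equation}
Let $F_j$ be the sum of the $X_t$ over $t_{j-1}<t\le t_j$. In (\ref{mart}) we then have $\|g_j\|_3\le\sum_{l>j}2^{-(l-j-1)}\|F_l\|_3$. With $d_j=\|D_j\|_3$, it follows that
\begin{equation}\label{third}\sum_jd_j^3\le5^3\sum_j\E|F_j|^3\le125\,m^2\sum_t\E|X_t|^3\le\Lambda .\end{equation}
Put $M_j=D_1+\dots+D_j$, $s_j^2=\E D_j^2$ and $v_j=\E M_j^2$, so that $M_N=S$ and $v_N=1$. Proposition \ref{energy}(iii), applied to $uD_1,\dots,uD_j,0,\dots,0$ with $\eps^2=1/(2C_0)$, gives
\begin{equation}\label{low}\En(uM_j)\ge cu^2v_j-C|u|^3\Lambda .\end{equation}
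By part (ii), $|\E e^{iuS}|\le e^{-cu^2}$ for $|u|\le c/\Lambda$. This proves the claim when $|u|^3\Lambda>1$. From now on $|u|^3\Lambda\le1$, so that $|u|s_j\le|u|d_j\le1$.

\emph{Step 2: conditional characteristic functions.} Let
$$\chi_j=e^{iuD_j},\quad k_j=\E[e^{iuM_j}|Z_j],\quad\psi_j=\E k_j,\quad k_j^\circ=k_j-\psi_j,\quad x_j=\|k_j^\circ\|_3,$$
with $k_j=1$ and $v_j=x_j=0$ for $j\le0$. If $\theta=\arg k_j$, then $\|k_j\|_1=\E e^{i(uM_j-\theta)}$. As $\theta$ involves one block only, $\En(\theta)\le4$, and so $\En(uM_j-\theta)\ge\frac12\En(uM_j)-4$. By Proposition \ref{energy}(ii) and (\ref{low}), there is an absolute $c_1\in(0,1/20]$ with
\begin{equation}\label{L1}|\psi_j|\le\|k_j\|_1\le Ce^{-c_1u^2v_j}.\end{equation}

From (\ref{rec}) and (\ref{L3}) we get $x_j\le\frac12x_{j-1}+2\|(\chi_j-1)k_{j-1}\|_3$. Taking moduli in (\ref{rec}) four times gives
$$|k_{j-1}|\le\E\big[|k_{j-5}|\,\big|\,Z_{j-1}\big]=\|k_{j-5}\|_1+\zeta_j,\qquad\|\zeta_j\|_3\le x_{j-5}/16 .$$
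The last bound is (\ref{L3}) with $b=|\psi_{j-5}|$; for $j\le5$ one simply has $\zeta_j=0$. Since $|\chi_j-1|\le\min(|uD_j|,2)$,
$$x_j\le\tfrac12x_{j-1}+\tfrac14x_{j-5}+2|u|d_j\|k_{j-5}\|_1 .$$
Hence $y_j=e^{c_1u^2v_j}x_j$ satisfies $y_j\le\frac12e^{c_1}y_{j-1}+\frac14e^{5c_1}y_{j-5}+C|u|d_j$. The first two coefficients add up to less than $0.9$, so
\begin{equation}\label{y}\Big(\sum_jy_j^3\Big)^{1/3}\le C|u|\Lambda^{1/3}.\end{equation}

\emph{Step 3: telescoping.} As $\E k_{j-1}^\circ=\E[k^\circ_{j-1}D_j]=0$, we have
\begin{equation}\label{tel}
\psi_j-e^{-u^2s_j^2/2}\psi_{j-1}=\psi_{j-1}\big(\E\chi_j-e^{-u^2s_j^2/2}\big)+\E\big[k_{j-1}^\circ(\chi_j-1-iuD_j)\big].
\end{equation}
By Taylor's formula, H\"older's inequality and (\ref{L1}), the right side has modulus at most $Ce^{-c_1u^2v_{j-1}}(|u|^3d_j^3+u^2y_{j-1}d_j^2)$. Multiply (\ref{tel}) by $e^{-u^2(1-v_j)/2}$ and sum over $j$. Using (\ref{third}) and (\ref{y}), we obtain
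\[|\psi_N-e^{-u^2/2}|\le Ce^{-c_1u^2}\sum_j\big(|u|^3d_j^3+u^2y_{j-1}d_j^2\big)\le C\Lambda|u|^3e^{-c_1u^2}.\qedhere\]
\end{proof}

Let $\Phi$ be the standard normal distribution function. Denote by $B({\bf Y})\in[0,\infty]$ the least constant such that
\begin{equation}\label{defB}\sup_x|\PP(S\le\sigma x)-\Phi(x)|\le B({\bf Y})\,\sigma^{-3}\sum_{t=1}^n\E|X_t|^3\end{equation}
for all $n$ and all real centred $X_t=f_t(Y_{t-1},Y_t)$ in $L^3$ whose sum $S$ has variance $\sigma^2>0$.

\begin{theorem}\label{BE}
There are absolute constants $c,C>0$ such that $B({\bf Y})\le C\tau^2$ for every Markov process ${\bf Y}$, and
$$c\,\tau^2\le B({\bf Y})\le C\,\tau^2$$
whenever the laws of $Y_1,Y_2,\dots$ have no atoms. In the latter case $B({\bf Y})$ is finite if and only if ${\bf Y}$ is $\rho$-mixing.
\end{theorem}
\begin{proof}
The upper bound follows from Proposition \ref{cf} and Esseen's smoothing inequality (Feller, 1971, XVI.3) with cut-off $c/\Lambda$.

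For the lower bound we may assume that $B=B({\bf Y})$ is finite. A single symmetric $\pm1$-valued summand shows that $B\ge1/4$. It is therefore enough to prove $B\ge ck^2$ for every integer $1\le k<\tau$. Choose $s$ with $\rho(Y_s,Y_{s+k})>1/2$.

We use a theorem of Bradley and Bryc (1985): the maximal correlation of two $\sigma$-fields is at most $C\lambda(1-\log\lambda)$, where $\lambda$ is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|/\sqrt{\PP(A)\PP(A')}$ over their non-null events. It provides an absolute $\kappa\in(0,1)$ and events $A\in\sigma(Y_s)$, $A'\in\sigma(Y_{s+k})$ for which this ratio is at least $\kappa$. Put
$$p=\PP(A'),\qquad X_t=\frac{\PP(A'|Y_t)-p}k\ \ (s<t\le s+k),\qquad T=\sum_tX_t,\qquad v=\Var T .$$
Since $\E[T|Y_s]=\PP(A'|Y_s)-p$, the Cauchy--Schwarz inequality gives $v\ge\kappa^2p$. Moreover
$$|T|\le1,\qquad\E|T|\le2p,\qquad\sum_t\E|X_t|^3\le p/k^2 .$$
Let $\eps=\kappa^2/16$. If $v>2\eps^2$, then (\ref{defB}) for $T$ at $x=v^{-1/2}$ gives $1-\Phi(1/\eps)\le B\eps^{-3}k^{-2}$, as required.

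Suppose that $v\le2\eps^2$. By Lyapunov's convexity theorem for atomless vector measures, we can choose successively $\pm1$-valued variables $\zeta_j=\zeta_j(Y_{s+k+j})$ such that $1,T,\zeta_1,\zeta_2,\dots$ are orthogonal. For any choice of signs, the sum $T+\eps l^{-1/2}\sum_{j\le l}\pm\zeta_j$ has variance $v+\eps^2$. The third absolute moments of its terms add up to at most $p/k^2+\eps^3l^{-1/2}$. Apply (\ref{defB}) and average over independent uniform signs. This turns the $\pm\zeta_j$ into independent signs which are independent of $T$. Letting $l\to\infty$ we find, for a standard normal $G$ independent of $T$,
\begin{equation}\label{pad}\sup_x\big|\PP(T+\eps G\le x)-\PP(\sqrt{v+\eps^2}\,G\le x)\big|\le\frac{Bp}{\eps^3k^2}.\end{equation}
The function $h(x)=\sqrt2\exp(-x^2/(2\eps^2))$ has total variation $2\sqrt2$, and
\begin{align*}
\E h(T+\eps G)&=\E e^{-T^2/(4\eps^2)}\ge1-\frac{\E|T|}{2\eps}\ge1-\frac p\eps,\\
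\E h(\sqrt{v+\eps^2}\,G)&=\Big(1+\frac v{2\eps^2}\Big)^{-1/2}\le1-\frac v{8\eps^2}\le1-\frac{2p}\eps .
\end{align*}
So the left side of (\ref{pad}) is at least $p/(2\sqrt2\,\eps)$, and $B\ge\eps^2k^2/(2\sqrt2)$.
\end{proof}

In particular, (\ref{gm}) alone gives $B({\bf Y})\le C(1-\hat\eta)^{-2}$. For a stationary process with continuous margins and a symmetric copula, the transition operator is self-adjoint and $\rho_k=\hat\eta^k$. Thus $(1-\hat\eta)^{-2}$ is the exact order of the constant for every symmetric copula.

\section{Local limit properties}\label{sLLT}
Let $X_t=f_t(Y_{t-1},Y_t)$, $t\ge1$, be square integrable vectors in $\R^d$. We write $S_n=X_1+\dots+X_n$, and denote its mean, covariance matrix and characteristic function by $\mu_n$, $\Sigma_n$ and $\varphi_n$. We put $\sigma_n^2(v)=\langle v,\Sigma_nv\rangle$, and $\sigma_n^2=\Var S_n$ if $d=1$. Constants may now depend on the process and on the summands. For $p=2$ or $3$ consider the following condition.
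\begin{enumerate}
\item[$(U_p)$] The least eigenvalue of $\Sigma_n$ tends to infinity. Moreover $S_n-\mu_n=\sum_{t\le n}X_{n,t}$, where the $X_{n,t}$ are centred functions of $(Y_{t-1},Y_t)$ such that
$$\Theta_p(A)=\limsup_{n\to\infty}\sup_{|v|=1}\frac1{\sigma_n^2(v)}\sum_{t\le n}\E\big[\langle v,X_{n,t}\rangle^2\vee|\langle v,X_{n,t}\rangle|^p;\ |\langle v,X_{n,t}\rangle|>A\big]$$
is finite at $A=0$ and tends to $0$ as $A\to\infty$.
\end{enumerate}

\begin{proposition}\label{suff}
Suppose that the least eigenvalue $\lambda_n$ of $\Sigma_n$ tends to infinity. Then $\tau<\infty$ and $(U_p)$ hold in each of the following cases:
\begin{enumerate}
\item[(a)] ${\bf Y}$ is $\rho$-mixing, the $|X_t|^p$ are uniformly integrable, and $\liminf\lambda_n/n>0$;
\item[(b)] $\hat\eta<1$, and the $X_t=f_t(Y_t)$ are uniformly bounded;
\item[(c)] the $X_t$ are uniformly bounded, and there are $\ell\ge1$ and $\delta<1$ such that the transition kernels satisfy $|P_{t,t+\ell}(y,E)-P_{t,t+\ell}(y',E)|\le\delta$ for all $t,y,y',E$.
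\end{enumerate}
\end{proposition}
\begin{proof}
In (a) and (b) take $X_{n,t}=X_t-\E X_t$. Case (a) is then immediate. Case (b) follows from the inequality $\sigma_n^2(v)\ge\frac{1-\hat\eta}{1+\hat\eta}\sum_{t\le n}\Var\langle v,f_t(Y_t)\rangle$ of Peligrad (2012). In (c) the process is uniformly mixing, hence $\rho$-mixing. Take for $X_{n,t}$ the martingale differences (\ref{mart}) of $S_n$ with blocks of length one. They are orthogonal. They are also uniformly bounded, because the oscillation of $\E[X_s|Y_t]$ decays geometrically in $s-t$.
\end{proof}

Case (c) is Dobrushin's condition and contains the uniformly elliptic chains. For $d=1$, Theorem \ref{BE} and $(U_3)$ give the rate $O(1/\sigma_n)$ in the central limit theorem, however slowly the variance grows.

\subsection{The local limit theorem}
Let $H$ be the set of $u\in\R^d$ for which there are phases $a_t=a_t(Y_t)$, $t\ge0$, with
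\begin{equation}\label{defH}\sum_{t\ge1}\big\|a_t-e^{i\langle u,X_t\rangle}a_{t-1}\big\|_2^2<\infty .\end{equation}
Multiplying and conjugating phases shows that $H$ is a group. Put
$$\Gamma=\{y\in\R^d:\langle h,y\rangle\in2\pi\Z\text{ for all }h\in H\}.$$
If $H$ is discrete, $\R^d/\Gamma$ is a torus, possibly reduced to a point. We then write $g_\Gamma(x)=\int_\Gamma g(x+y)\,dy$, with the Haar measure of $\Gamma$ normalized so that the mean of $g_\Gamma$ over the torus is $\int_{\R^d}g$. The Fourier coefficients of $g_\Gamma$ are $\hat g(h)=\int g(x)e^{-i\langle h,x\rangle}dx$, $h\in H$. On the line, either $\Gamma=\R$ and $g_\Gamma=\int g$, or $\Gamma=b\Z$ with $b>0$ and $g_\Gamma(x)=b\sum_kg(x+kb)$. Finally, let $\phi$ be the standard normal density in $\R^d$ and $\phi_n(z)=\phi(\Sigma_n^{-1/2}(z-\mu_n))$.

\begin{theorem}\label{LLT}
Let ${\bf Y}$ be a $\rho$-mixing Markov process and assume $(U_2)$. Then $H$ is discrete, and for every continuous function $g$ with compact support
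\begin{equation}\label{llt}
\sup_{z\in\R^d}\Big|\sqrt{\det\Sigma_n}\;\E g(S_n-z)-\phi_n(z)\,\E g_\Gamma(S_n-z)\Big|\longrightarrow0 .
\end{equation}
\end{theorem}
\begin{proof}
Write $\Theta=\Theta_2$ and $T_n=\Sigma_n^{-1/2}(S_n-\mu_n)$. Let $\En_n(u)$ be the energy of $\langle u,S_n\rangle$ with horizon $n$.

\emph{Step 1: $T_n$ is asymptotically standard normal.} Let $v_n$ be unit vectors. Truncate the variables $\langle v_n,X_{n,t}\rangle$ at level $A$ and centre them. By (\ref{var}), the discarded part of the sum has variance at most $5\tau(\Theta(A)+o(1))\sigma_n^2(v_n)$. The third absolute moments of the truncated terms add up to $O(A\sigma_n^2(v_n))$. Apply Theorem \ref{BE}, let $n\to\infty$, and then let $A\to\infty$. This shows that $\langle v_n,S_n-\mu_n\rangle/\sigma_n(v_n)$ is asymptotically standard normal, which proves the claim. The same truncation gives
\begin{equation}\label{negl}\max_{t\le n}\|\langle s,\Sigma_n^{-1/2}X_{n,t}\rangle\|_2\to0\qquad(s\in\R^d).\end{equation}

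\emph{Step 2: the width of the peaks of $\varphi_n$.} Let $|w|\le u_0$, and let $F_j$ be the block sums of the $\langle w,X_{n,t}\rangle$. A block sum is at most $m$ times its largest term in absolute value. Hence, uniformly in $w$,
\begin{align*}
\sum_j\E F_j^2&\le m\,(\Theta(0)+o(1))\,\sigma_n^2(w),\\
\sum_j\E[F_j^2;|F_j|>\eps]&\le m^2\big(\Theta(\eps/(mu_0))+o(1)\big)\sigma_n^2(w).
\end{align*}
Choose first $\eps$ and then $u_0>0$ small. For all large $n$, Proposition \ref{energy}(iii) gives
\begin{equation}\label{quad}\En_n(w)\ge\sigma_n^2(w)/(2C_0)\qquad(|w|\le u_0).\end{equation}
By part (i), $\En_n(u)+\En_n(u')\ge\frac12\En_n(u-u')$. Part (ii) now yields
\begin{equation}\label{prod}|\varphi_n(u)\varphi_n(u')|\le e^{-c\sigma_n^2(u-u')}\qquad(|u-u'|\le u_0).\end{equation}

If $h\in H$, use the phases of (\ref{defH}) at the interior times $t_j$. This bounds $\En_n(h)$ by $8$ plus $m$ times the series in (\ref{defH}), for all $n$. By (\ref{quad}), $H$ has no point with $0<|h|\le u_0$, so it is discrete. Also $\En_n(h+w)\ge\frac12\En_n(w)-\En_n(h)$, whence
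\begin{equation}\label{dom}|\varphi_n(h+w)|\le C_he^{-c\sigma_n^2(w)}\qquad(h\in H,\ |w|\le u_0).\end{equation}

\emph{Step 3: frequencies away from $H$.} We claim that for every compact set $Q$ disjoint from $H$
\begin{equation}\label{off}\sqrt{\det\Sigma_n}\int_Q|\varphi_n(u)|\,du\to0 .\end{equation}
Apply Lemma \ref{phase} with $t_j=j$ for all $j\ge0$ and $\ell=\tau$. The continuous functions $u\mapsto\|\E[e^{i\langle u,S_n\rangle}|Y_n]\|_2$ are non-increasing in $n$, and a positive limit at $u$ implies (\ref{defH}). So they tend to zero on $Q$, uniformly by Dini's theorem. They dominate $|\varphi_n|$, and hence $\max_Q|\varphi_n|\to0$. We may assume that $Q$ has diameter at most $u_0$. If the maximum is attained at $u_n$, then (\ref{prod}) gives, for $u\in Q$,
$$|\varphi_n(u)|\le|\varphi_n(u_n)|^{1/2}|\varphi_n(u)\varphi_n(u_n)|^{1/4}\le|\varphi_n(u_n)|^{1/2}e^{-c\sigma_n^2(u-u_n)/4}.$$
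Integration proves (\ref{off}).

\emph{Step 4: frequencies near $H$.} We claim that for $h\in H$ and $s\in\R^d$
\begin{equation}\label{near}\E\big[e^{i\langle h,S_n\rangle}e^{i\langle s,T_n\rangle}\big]-\varphi_n(h)e^{-|s|^2/2}\to0 .\end{equation}
With the phases of (\ref{defH}), write $e^{i\langle h,X_t\rangle}=e^{iG_t}a_t\bar a_{t-1}$, where $|G_t|\le\pi$. Then $\sum_t\E G_t^2<\infty$. Fix $k$ and put
$$A=\bar a_0\exp\Big(i\sum_{t\le k}G_t\Big),\qquad A'=a_n\exp\Big(i\sum_{k<t\le n}\E G_t\Big),\qquad\eps_k^2=5\tau\sum_{t>k}\E G_t^2 .$$
By (\ref{var}), $\|e^{i\langle h,S_n\rangle}-AA'\|_2\le\eps_k$. Let $T'$ be the sum of the $\langle s,\Sigma_n^{-1/2}X_{n,t}\rangle$ over $2k<t\le n-k$. By (\ref{negl}), $\|T'-\langle s,T_n\rangle\|_2\to0$. The variables $A$, $T'$ and $A'$ depend on time intervals at least $k$ apart. Therefore
$$\big|\E[Ae^{iT'}A']-\E[AA']\,\E e^{iT'}\big|\le3\rho_k .$$
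By Step 1, the modulus of the expression in (\ref{near}) has upper limit at most $2\eps_k+3\rho_k$. Let $k\to\infty$.

\emph{Step 5: inversion.} Suppose first that $g$ is continuous and integrable and that $\hat g$ has compact support. Then
$$\E g(S_n-z)=(2\pi)^{-d}\int\hat g(u)e^{-i\langle u,z\rangle}\varphi_n(u)\,du .$$
By (\ref{off}), only the balls of radius $u_0/2$ around finitely many points $h\in H$ matter. In each of them put $u=h+\Sigma_n^{-1/2}s$, and use (\ref{near}) and dominated convergence, which (\ref{dom}) permits. Since $z$ enters only through a factor of modulus one, we obtain uniformly in $z$
\begin{equation}\label{band}\sqrt{\det\Sigma_n}\;\E g(S_n-z)=\phi_n(z)\sum_{h\in H}\hat g(h)\,\E e^{i\langle h,S_n-z\rangle}+o(1).\end{equation}
If $g$ is also a Schwartz function, this is (\ref{llt}).

Now let $g$ be continuous with compact support. Take a Schwartz function $K$ with integral one and compactly supported Fourier transform, and let $g_\eps$ be the convolution of $g$ with $\eps^{-d}K(\cdot/\eps)$. Then (\ref{llt}) holds for $g_\eps$. The function
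$$\omega(x)=\prod_{j=1}^d\Big(\frac{\sin^2x_j}{x_j^2}+\frac{\sin^2(x_j+1)}{(x_j+1)^2}\Big)$$
is comparable to $\prod_j(1+x_j^2)^{-1}$. Hence $\omega_\Gamma$ is bounded, and $\sup|g-g_\eps|/\omega\to0$ as $\eps\to0$. Since $\hat\omega$ has compact support, (\ref{band}) shows that $\sqrt{\det\Sigma_n}\,\E\omega(S_n-z)$ is bounded in $n$ and $z$. Letting $\eps\to0$ gives (\ref{llt}) for $g$.
\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{LLT}:
\begin{enumerate}
\item[(i)] Formula (\ref{llt}) holds for all continuous compactly supported $g$, with $\int g$ in place of $\E g_\Gamma(S_n-z)$, if and only if $\varphi_n(u)\to0$ for every $u\ne0$.
\item[(ii)] If the $X_t$ take values in $\Z^d$, then $\Gamma$ is a subgroup of $\Z^d$ of finite index $q$, and uniformly in $z\in\Z^d$
$$\sqrt{\det\Sigma_n}\;\PP(S_n=z)=q\,\phi_n(z)\,\PP(S_n-z\in\Gamma)+o(1).$$
\item[(iii)] If $\hat\eta<1$ and $X_t=f_t(Y_t)$, then $H$ depends only on the margins:
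$$H=\Big\{u:\sum_t\big(1-|\E e^{i\langle u,X_t\rangle}|^2\big)<\infty\Big\}.$$
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We have $\phi_n(z)\to\phi(0)$ when $z-\mu_n$ stays bounded, and $\E g_\Gamma(S_n-z)$ is $\Gamma$-periodic in $z$. So the stated form of (\ref{llt}) means that $\E g_\Gamma(S_n-z)\to\int g$ uniformly in $z$, for all $g$. By Weyl's criterion on $\R^d/\Gamma$, this is equivalent to $\varphi_n(h)\to0$ for all $h\in H\setminus\{0\}$. Outside $H$ we have $\varphi_n\to0$ by Step 3.

(ii) Here $H\supset2\pi\Z^d$, and the Haar measure of $\Gamma$ is $q$ times the counting measure. Take $g$ equal to $1$ at the origin and $0$ at the other points of $\Z^d$.

(iii) Let $\chi_t=e^{i\langle u,X_t\rangle}$, so that the series is $\sum_t\Var\chi_t$. If it converges, (\ref{defH}) holds with constant phases. Conversely, apply (\ref{poinc}) to $a_{t-1}$ and $a_t\bar\chi_t$. Then (\ref{defH}) shows that $\Var a_t$ and $\Var(a_t\bar\chi_t)$ are summable. The standard deviation of a product of two phases is at most the sum of their standard deviations, so $\Var\chi_t$ is summable too.
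\end{proof}

\begin{remark}
Under (\ref{gm}), condition $(U_2)$ cannot be replaced by boundedness of the $X_t=f_t(Y_{t-1},Y_t)$ together with $\sigma_n\to\infty$. This is a difference from the elliptic case. On $\{0,1,\dots\}$ let the kernel $P$ move up by one with probability $1/4$, down by one (if possible) with probability $1/2$, and stay otherwise. It is reversible for $\pi(x)=2^{-x-1}$, and its maximal correlation is less than one by Cheeger's inequality. Let $l_t=\lfloor\log_2(t+3)\rfloor$. Let $Q_t$ move from $l_t$ to $0$ with probability $l_t^{-2}$, from $0$ to $l_t$ with probability $2^{-l_t}l_t^{-2}$, and stay otherwise. It preserves $\pi$, so the chain started from $\pi$ with $t$-th kernel $(P+Q_t)/2$ satisfies (\ref{gm}).

Let $J_t=(Y_t-Y_{t-1})1_{|Y_t-Y_{t-1}|>1}$ and $X_t=Y_t-Y_{t-1}-J_t$, so that $|X_t|\le1$. Both $\PP(J_t\ne0)$ and $\|\E[J_t|Y_{t-1}]\|_2^2$ are at most $2^{-l_t}l_t^{-2}$, which is summable, whereas $\E J_t^2=2^{-l_t-1}$ is not. By the Borel--Cantelli lemma, $S_n=Y_n-Y_0-\sum_{t\le n}J_t$ is tight. By (\ref{var}), it differs by a term of bounded variance from a martingale whose variance diverges. So $\sigma_n\to\infty$, and even the central limit theorem fails.
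\end{remark}

\subsection{The first order Edgeworth expansion}
\begin{theorem}\label{EDG}
Let ${\bf Y}$ be a $\rho$-mixing Markov process, let $d=1$, and assume $(U_3)$. Put $\gamma_n=\E(S_n-\mu_n)^3/\sigma_n^3$. Then
\begin{equation}\label{edg}
\sup_x\Big|\PP(S_n-\mu_n\le\sigma_nx)-\Phi(x)-\frac{\gamma_n}6(1-x^2)\phi(x)\Big|=o(1/\sigma_n)
\end{equation}
if and only if $\varphi_n(u)\to0$ for every $u\ne0$. In particular (\ref{edg}) holds when $H=\{0\}$.
\end{theorem}
\begin{proof}
We use the notation of the proof of Proposition \ref{cf} for the summands $X_{n,t}/\sigma_n$, with $\Lambda=K/\sigma_n$ and $K$ a large constant. For a sequence $(V_j)$ of random variables write $\|V\|_*=(\sum_j\E|V_j|^3)^{1/3}$.

Split each $X_{n,t}$ at level $A$ and centre the two parts. This splits $D_j$ into $D_j'+D_j''$. The argument for (\ref{third}) also works in $L^4$, where the contraction factor is $2^{-1/2}$. It gives $\sum_j\E|D_j'|^4=O(A\Lambda^2)$ and $\|D''\|_*^3\le C(\Theta_3(A)+o(1))\Lambda$. Since $|x+y|^31_{|x+y|>\eps}\le16x^4/\eps+8|y|^3$, we conclude that
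\begin{equation}\label{lind}\|D1_{|D|>\eps}\|_*=o(\Lambda^{1/3})\qquad\text{for every }\eps>0 .\end{equation}

Fix $u$. Let $\Pi_j=\E[\,\cdot\,|Z_j]-\E$ and $\tilde M_j=\E[M_j|Z_j]=\Pi_j(\tilde M_{j-1}+D_j)$. By (\ref{L3}) and (\ref{y}), both $\|\tilde M\|_*$ and $\|k^\circ\|_*$ are $O(\Lambda^{1/3})$. By (\ref{rec}), the variables $R_j=k_j^\circ-iu\psi_j\tilde M_j$ satisfy $R_0=0$ and
$$R_j=\Pi_jR_{j-1}+\Pi_j\big[(\chi_j-1)k_{j-1}^\circ+\psi_{j-1}(\chi_j-1-iuD_j)\big]+iu(\psi_{j-1}-\psi_j)\tilde M_j .$$
The expression in square brackets is bounded by $C_u\big(\eps|k^\circ_{j-1}|+\eps|D_j|+|D_j|1_{|D_j|>\eps}\big)$, and $|\psi_j-\psi_{j-1}|\le|u|\Lambda^{1/3}$. So (\ref{L3}) and (\ref{lind}) give $\|R\|_*=o(\Lambda^{1/3})$.

We now expand (\ref{tel}) one order further. Its right side equals $\frac16(iu)^3\psi_{j-1}\beta_j$, where
$$\beta_j=\E D_j^3+3\E[\tilde M_{j-1}D_j^2]=\E M_j^3-\E M_{j-1}^3,$$
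plus an error of modulus at most
$$C_u\Big(s_j^4+\E\big[(|D_j|+|k_{j-1}^\circ|)D_j^2\min(|D_j|,1)\big]+\E[|R_{j-1}|D_j^2]\Big).$$
By H\"older's inequality and (\ref{lind}), these errors add up to $o(\Lambda)$. Also $\sum_j|\beta_j|=O(\Lambda)$ and $\sum_j\beta_j=\gamma_n$. Telescoping up to $j-1$ shows that $\psi_{j-1}=e^{-u^2v_j/2}+o(1)$ uniformly in $j$. Telescoping up to $N$ then gives
\begin{equation}\label{pt}\E e^{iu(S_n-\mu_n)/\sigma_n}=e^{-u^2/2}\big(1+\tfrac16\gamma_n(iu)^3\big)+o(\Lambda).\end{equation}

Suppose that $\varphi_n(u)\to0$ for all $u\ne0$. Apply the smoothing inequality to the difference in (\ref{edg}), with cut-off $A\sigma_n$. The range $|u|\le c/\Lambda$ contributes $o(\Lambda)$ by (\ref{pt}), with Proposition \ref{cf} providing the domination. The remaining range contributes at most $C\int_{c/K\le|u|\le A}|\varphi_n(u)|\,du+o(\Lambda)$. This is $o(1/\sigma_n)$ by (\ref{off}), (\ref{dom}) and (\ref{near}). The smoothing error is $O(1/(A\sigma_n))$ with $A$ arbitrary, so (\ref{edg}) follows.

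Conversely, (\ref{edg}) and $\gamma_n=O(1/\sigma_n)$ give $\sigma_n\PP(z<S_n\le z+b)=b\,\phi_n(z)+o(1)$ uniformly in $z$, for each $b>0$. Approximation by step functions and Corollary \ref{cor}(i) complete the proof.
\end{proof}

\section{The gaussian convolution-based Markov process}\label{sG}
Consider the gaussian Markov process $Y_t=Y_{t-1}+\xi_t$, $Y_0=0$, in which $\xi_t\sim N(0,\sigma_\xi^2)$ and $(Y_{t-1},\xi_t)$ has correlation $r\in(-1,0)$ for $t\ge2$. Cherubini et al. (2016) show that $\Var Y_t\to\sigma_\xi^2/(4r^2)$. Gobbi and Mulinacci (2017) deduce that the correlation of adjacent levels tends to $1-2r^2$ and that (\ref{gm}) holds.

For a Borel function $f:\R^2\to\R$ put $S_n=\sum_{t\le n}f(Y_{t-1},Y_t)$. As in Dolgopyat and Sarig (2023), we compare two paths with common endpoints:
$$\Delta f(x,y,y',z)=f(x,y)+f(y,z)-f(x,y')-f(y',z).$$

\begin{corollary}
Let $r\in(-1,0)$. Suppose that $|f|$ is bounded by a polynomial and that $\Delta f$ does not vanish almost everywhere on $\R^4$. Then $\sigma_n^2$ is of exact order $n$, and
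$$\sup_x|\PP(S_n-\mu_n\le\sigma_nx)-\Phi(x)|=O(n^{-1/2}).$$
The local limit formula (\ref{llt}) holds with $H=\{u:u\Delta f\in2\pi\Z\text{ a.e.}\}$, and (\ref{edg}) holds if this group is trivial.
\end{corollary}
\begin{proof}
For $t\ge2$ the covariance matrices of $(Y_{t-1},Y_t)$ lie in a compact set of positive definite matrices. Hence the laws of these pairs dominate $c\,\nu\otimes\nu$, for some $c>0$ and some non-degenerate gaussian law $\nu$.

The one-step martingale differences of $S_n$ have the form $D_t(x,y)=f(x,y)+g_t(y)-g_{t-1}(x)$. For $2\le t<n$,
$$\Delta f=D_t(x,y)+D_{t+1}(y,z)-D_t(x,y')-D_{t+1}(y',z),$$
so $0<\|\Delta f\|_{L^2(\nu^{\otimes4})}\le C(\|D_t\|_2+\|D_{t+1}\|_2)$. Together with (\ref{var}), this shows that $\sigma_n^2$ has order $n$. Proposition \ref{suff}(a) gives $(U_3)$, and Theorems \ref{BE}, \ref{LLT} and \ref{EDG} apply.

It remains to identify $H$. Let $e_t^2$ be the terms of the series (\ref{defH}). The same cancellation, in multiplicative form, gives $\|e^{iu\Delta f}-1\|_{L^2(\nu^{\otimes4})}\le C(e_t+e_{t+1})$. Hence $u\in H$ implies $e^{iu\Delta f}=1$ a.e. Conversely, assume this identity. Fixing a typical pair $(y',z)$ gives $e^{iuf(x,y)}=\alpha(x)\beta(y)$ a.e., with $|\alpha|=|\beta|=1$. Substituting back shows that $\alpha\beta$ equals a constant $\omega$ a.e. With $a_t=\omega^t\beta(Y_t)$, all terms of (\ref{defH}) with $t\ge2$ vanish.
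\end{proof}

For the first sample autocovariance we take $f(x,y)=xy$. Then $\Delta f=(x+z)(y-y')$ and $H=\{0\}$, so the Edgeworth expansion is valid. For the number of positive increments we take $f(x,y)=1_{y>x}$. Then $\Delta f=1$ on $\{x<y<z<y'\}$ and $H=2\pi\Z$, so $\sigma_n\PP(S_n=z)=\phi_n(z)+o(1)$ uniformly in $z\in\Z$.

\section{Concluding remarks}\label{sC}
For a Markov process with continuous margins, the Berry--Esseen constant is determined up to absolute factors by one number, the lag $\tau$, which is computed from the copulas. Finiteness of $\tau$ is also the only mixing assumption needed for the local limit theorem under $(U_2)$ and for the Edgeworth criterion under $(U_3)$. When $\hat\eta<1$ and each summand depends on one observation, the arithmetic obstruction $H$ is determined by the margins alone.

We have not tried to optimize the absolute constants. Local theorems for large deviations and expansions of higher order, which are known for uniformly elliptic chains, are not treated here.

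\begin{thebibliography}{99}

\bibitem{BSS} Bandeira A.S., Singer A., Spielman D.A. (2013): ``A Cheeger inequality for the graph connection Laplacian'', \emph{SIAM Journal on Matrix Analysis and Applications}, 34, 1611--1630.

\bibitem{Be} Beare B. (2010): ``Copulas and temporal dependence'', \emph{Econometrica}, 78, 395--410.

\bibitem{BB} Bradley R.C., Bryc W. (1985): ``Multilinear forms and measures of dependence between random variables'', \emph{Journal of Multivariate Analysis}, 16, 335--367.

\bibitem{CF} Chen X., Fan Y. (2006): ``Estimation of copula-based semiparametric time series models'', \emph{Journal of Econometrics}, 130, 307--335.

\bibitem{CGM} Cherubini U., Gobbi F., Mulinacci S. (2016): \emph{Convolution Copula Econometrics}, SpringerBriefs in Statistics.

\bibitem{DNO} Darsow W.F., Nguyen B., Olsen E.T. (1992): ``Copulas and Markov processes'', \emph{Illinois Journal of Mathematics}, 36, 600--642.

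\bibitem{Dob} Dobrushin R.L. (1956): ``Central limit theorem for nonstationary Markov chains I, II'', \emph{Theory of Probability and its Applications}, 1, 65--80 and 329--383.

\bibitem{Dol} Dolgopyat D. (2016): ``A local limit theorem for sums of independent random vectors'', \emph{Electronic Journal of Probability}, 21.

\bibitem{DH} Dolgopyat D., Hafouta Y. (2023): ``A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains'', \emph{Probability Theory and Related Fields}, 186; arXiv:2111.03738.

\bibitem{DS} Dolgopyat D., Sarig O. (2023): \emph{Local Limit Theorems for Inhomogeneous Markov Chains}, Lecture Notes in Mathematics 2331, Springer.

\bibitem{Fe} Feller W. (1971): \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed., Wiley.

\bibitem{FHL} Ferr\'e D., Herv\'e L., Ledoux J. (2012): ``Limit theorems for stationary Markov processes with $L^2$-spectral gap'', \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 396--423.

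\bibitem{GM} Gobbi F., Mulinacci S. (2017): ``$\beta$-mixing and moments properties of a non-stationary copula-based Markov process'', arXiv:1704.01458. A later version appeared in \emph{Communications in Statistics -- Theory and Methods}, 49 (2020), 4559--4570.

\bibitem{Go} Gordin M.I. (1969): ``The central limit theorem for stationary processes'', \emph{Soviet Mathematics Doklady}, 10, 1174--1176.

\bibitem{HW} Hafouta Y., Williams B. (2026): ``Berry--Esseen theorems, LLT, Edgeworth expansions, and large deviations for locally stationary Markov chains'', arXiv:2609.33435.

\bibitem{Ha} Hal\'asz G. (1977): ``Estimates for the concentration function of combinatorial number theory and probability'', \emph{Periodica Mathematica Hungarica}, 8, 197--211.

\bibitem{HP} Herv\'e L., P\`ene F. (2010): ``The Nagaev--Guivarc'h method via the Keller--Liverani theorem'', \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 138, 415--489.

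\bibitem{Le} Lezaud P. (2001): ``Chernoff and Berry--Ess\'een inequalities for Markov processes'', \emph{ESAIM: Probability and Statistics}, 5, 183--201.

\bibitem{MPP1} Merlev\`ede F., Peligrad M., Peligrad C. (2021): ``On the local limit theorems for psi-mixing Markov chains'', \emph{ALEA}, 18.

\bibitem{MPP2} Merlev\`ede F., Peligrad M., Peligrad C. (2022): ``On the local limit theorems for lower psi-mixing Markov chains'', \emph{ALEA}, 19.

\bibitem{Pe} Peligrad M. (2012): ``Central limit theorem for triangular arrays of non-homogeneous Markov chains'', \emph{Probability Theory and Related Fields}, 154, 409--428.

\bibitem{Sh} Shergin V.V. (1979): ``On the convergence rate in the central limit theorem for $m$-dependent random variables'', \emph{Theory of Probability and its Applications}, 24, 782--796.

\bibitem{St} Statulevi\v cius V.A. (1969--70): ``Limit theorems for sums of random variables connected in a Markov chain I--III'', \emph{Litovskii Matematicheskii Sbornik}, 9 and 10.

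\end{thebibliography}
\end{document}
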